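# The Learning Rate Insensitivity of Batch Normalization in High Dimension: A Short Plateau and a Sawtooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with batch normalization (BNGD) adjusts its own step size through the growth of the weight norm. For least squares in dimension $d$, Cai, Li and Shen predicted that the resulting step size is nearly optimal on an interval of learning rates whose magnitude grows linearly in $d$. We ask which step size BNGD actually selects inside this interval, and determine it up to constant factors for every learning rate $\varepsilon\ge1$. From a random initialization, the true interval has magnitude $(\ln d/\ln\ln d)^2$. Beyond it, the selected step size at $\varepsilon=d^\gamma$ has order $d^{-f(\gamma)}$, where $f$ is a sawtooth vanishing only at $\gamma=1,\frac13,\frac15,\dots$. For all but countably many $\gamma$, we also find its limit law and the exact order of the number of iterations.

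## 1 Introduction

Batch normalization (BN), introduced by Ioffe and Szegedy (2015), is valued in part because it makes the learning rate easier to choose. Cai, Li and Shen (2019), hereafter CLS, studied this effect on ordinary least squares (OLS). They proved that BNGD converges for every learning rate $\varepsilon$ of the weights. Under conditions on the initial values, they showed that its effective learning rate has order $\varepsilon$ as $\varepsilon\to0$ and order $1/\varepsilon$ as $\varepsilon\to\infty$.

An ODE approximation then placed the ends of these two regimes at $\varepsilon\approx1$ and $\varepsilon\approx d$. CLS called the range in between the *insensitivity interval*, and concluded that BN is especially robust in high dimension. This reasoning locates two endpoints, but leaves open what happens between them. We answer that question, with the following findings.

1. One formula gives the limiting effective learning rate for all $\varepsilon\ge1$, up to dimension-free constants.
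2. The longest insensitivity interval has magnitude $(\ln d/\ln\ln d)^2$. The other good learning rates lie in narrow windows around $d,d^{1/3},d^{1/5},\dots$.
3. Between these windows BNGD is polynomially slower, and its running time oscillates as the learning rate increases.

### 1.1 Related Work

The closest work is CLS, whose model and notation we use. The growth of the weight norm under normalization was noted by Salimans and Kingma (2016). Wu, Ward and Bottou (2018) and Arora, Li and Lyu (2019) bounded such growth by a descent argument, and Lemma A.1 adapts their idea. Here that argument shows that the effective learning rate stays above a constant times $1/\varepsilon$. It does not say when this bound is attained.

Kohler et al. (2019) proved linear convergence for a variant with adaptively chosen steps. Gao et al. (2026) analyzed delayed loss spikes for whitened data, starting near the optimal direction. Our effect arises at the other end of training, when the iterates leave a saddle.

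Exponential growth from a dimension-dependent scale, stopped by a nonlinearity, also drives the catapult mechanism of Lewkowycz et al. (2020). Moniri et al. (2024) found an infinite sequence of learning rate thresholds for the features learned in one gradient step. We are not aware of earlier work on the plateau or the oscillation described here.

### 1.2 Organization

Section 2 sets up the problem and Section 3 states the results. Section 4 compares them with the earlier prediction, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Background

### 2.1 Batch Normalization on Ordinary Least Squares

Let $H$ be the input covariance, $u$ the least squares solution, and $g=Hu$. Put $\sigma(w)=\|w\|_H=\sqrt{w^THw}$ and $\alpha(w)=w^Tg/\sigma(w)$. Up to an additive constant, the normalized loss is $J(a,w)=\frac12a^2-a\,\alpha(w)$. BNGD is the iteration

$$
a_{k+1}=a_k+\varepsilon_a(\alpha_k-a_k),\qquad
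w_{k+1}=w_k+\frac{\varepsilon a_k}{\sigma_k}\Big(g-\frac{\alpha_k}{\sigma_k}Hw_k\Big),\tag{1}
$$

where a subscript $k$ denotes evaluation at step $k$. The points with $a=\alpha(w)=0$ are saddles. Define

$$
\theta=\alpha(w_0),\qquad E_m=\operatorname{span}\{H^iw_0,\ H^ig:0\le i\le m\}.
$$

**Assumption 2.1.** The eigenvalues of $H$ lie in $[1/\kappa,1]$, and $\|u\|=\|w_0\|=1$. Moreover $\varepsilon_a\in(0,1]$, $\theta>0$, $0\le a_0\le1$, and $\operatorname{dist}(u,E_2)\ge\nu>0$.

The normalizations lose nothing, since rescaling $H,u,w_0$ amounts to rescaling $a_0$ and $\varepsilon$. By the symmetry $(a,w)\mapsto(-a,-w)$, the sign conditions say that $w_0^Tg\ne0$ and $a_0w_0^Tg\ge0$. The last condition prevents the problem from being solved in a few steps.

**Definition 2.2 (Random model).** Let $d\to\infty$. The matrices $H$ have eigenvalues in $[1/\kappa,1]$, and their spectral distributions converge to a law with at least four points of support, whose moments are denoted $m_i$. The vectors $u,w_0$ are drawn independently and uniformly from the unit sphere, and the sign of $w_0$ is then chosen so that $\theta>0$.

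This covers the equally spaced and geometrically spaced spectra tested by CLS. Assumption 2.1 holds with a fixed $\nu$ with probability tending to one, and $\theta$ has order $d^{-1/2}$ (Lemma A.5).

Constants in $\lesssim$ and $\asymp$ depend only on $\kappa,\nu,\varepsilon_a$ unless stated otherwise. We write $X\asymp_P Y$ if $X/Y$ and $Y/X$ are bounded in probability.

### 2.2 The Effective Learning Rate

Let $G_k=\|w_k\|\nabla\alpha(w_k)$ and $n_k=\|w_k\|^2/\varepsilon$. Since $G_k\perp w_k$,

$$
n_{k+1}=n_k+\frac{a_k^2\|G_k\|^2}{n_k}.\tag{2}
$$

Following CLS, we study

$$
\hat\varepsilon=\lim_{k\to\infty}\frac{\varepsilon}{\|w_k\|^2}=\frac1{n_\infty}.
$$

When the iterates converge to a minimizer, this is the limit of the step size $\varepsilon a_k\alpha_k/\sigma_k^2$ that multiplies $Hw_k$ in (1). The optimal step size of plain gradient descent has order one in our normalization. For a tolerance $b>0$ we therefore define the set of good learning rates and its magnitude by

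$$
\mathcal E_b=\{\varepsilon>0:\hat\varepsilon\ge b\},\qquad
\Omega_b=\sup\{\varepsilon_2/\varepsilon_1:[\varepsilon_1,\varepsilon_2]\subset\mathcal E_b\}.
$$

Finally, $T_\xi$ is the first $k$ with $J(a_k,w_k)-\min J\le\xi$. Throughout, $0<\xi\le\nu^2/(32\kappa)$.

## 3 Mathematical Analysis of the Effective Learning Rate

### 3.1 A Formula for Arbitrary Step Size

Let $\psi(x)=\min\{x,1/x\}$, with $\psi(0)=0$, and define

$$
s=\frac{\varepsilon_a\varepsilon\|g\|^2}{\sigma_0^2},\qquad
\omega=\begin{cases}\theta,&\varepsilon a_0^2\le\theta^2,\\ a_0,&\text{otherwise,}\end{cases}\qquad
L=1+\frac{\ln(1/\omega)}{\ln(1+\varepsilon)}.
$$

Note that $s\asymp\varepsilon$.

**Theorem 3.1 (Limiting effective learning rate).** *Under Assumption 2.1, for every $\varepsilon\ge1$,*

$$
\hat\varepsilon\ \asymp\ \min\Big\{1,\frac{L^2}{\varepsilon}\Big\}+\psi\Big(\frac{\varepsilon a_0^2}{\theta^2}\Big)+\max_{j\ge1}\psi\big(\omega^2s^{2j-1}\big).\tag{3}
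$$

*Moreover, $T_\xi\gtrsim1/\hat\varepsilon$.*

*Sketch of proof.* Near the saddle, the alignment $w_k^Tg$ and the scale $a_k$ follow a linear system with eigenvalues close to $\pm\sqrt s$. Once the alignment reaches order one, two further steps of (2) fix $n_\infty$ up to a constant.

The outcome depends on how long the escape takes. After about $\sqrt s$ steps the positive eigenvalue dominates, and an escape along its eigenvector always gives $\hat\varepsilon\asymp1$. The escape takes about $L$ steps, which explains the first term. The second term records whether the initial value is already close to this eigenvector. If neither term is of order one, the alignment jumps by a factor of about $s$ every two steps. The overshoot of the last jump then gives the third term. See Appendices A.1–A.3. ∎

### 3.2 The Magnitude of the Insensitivity Interval

**Theorem 3.2 (Insensitivity interval).** *In the random model, fix $b>0$. With probability tending to one, the following hold for every choice of $a_0\in[0,1]$ that does not depend on $\varepsilon$. Constants may depend on $b$.*

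1. *$\Omega_b\lesssim(\ln d/\ln\ln d)^2$.*
2. *If $a_0\le\theta$ and $b$ is below a constant $b_0(\kappa,\nu,\varepsilon_a)$, then $\Omega_b\asymp(\ln d/\ln\ln d)^2$.*
3. *$\int_{\mathcal E_b}\mathrm d\varepsilon/\varepsilon\lesssim\ln\ln d$.*

Part 2 includes the initializations $a_0=0$ and $a_0=\theta$ for which CLS made their prediction. By part 3, a learning rate drawn log-uniformly from $[1,d]$ is good with probability tending to zero.

It matters that $a_0$ does not depend on $\varepsilon$. If $a_0=\theta/\sqrt\varepsilon$, the second term of (3) gives $\hat\varepsilon\asymp1$ for all $\varepsilon\ge1$.

### 3.3 Oscillation Beyond the Plateau

For $\gamma>0$, define

$$
f(\gamma)=\min_{j\ge1}|(2j-1)\gamma-1|.
$$

**Theorem 3.3 (Sawtooth law).** *In the random model with $a_0\in\{0,\theta\}$ and $\varepsilon=d^\gamma$, we have $\hat\varepsilon\asymp_P d^{-f(\gamma)}$.*

Thus $\hat\varepsilon$ has order one at $\gamma=1,\frac13,\frac15,\dots$. At $\gamma=\frac12,\frac14,\frac16,\dots$ it has order $1/\varepsilon$, the smallest that (3) allows. The running time follows the same pattern.

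**Theorem 3.4 (Limit law and number of iterations).** *In the random model let $\varepsilon_a=1$, $a_0=0$ and $\varepsilon=d^\gamma$, where $3/\gamma$ is not an integer. Fix $\xi$, and put*

$$
j=\Big\lceil\frac1{2\gamma}\Big\rceil,\qquad W=\Big(\frac{m_2}{m_1}\Big)^{2j}Z^2,\qquad
\chi=\frac{m_2^4(m_2m_4-m_3^2)}{m_3^4},
$$

*with $Z$ standard normal. With probability tending to one, BNGD converges to a global minimizer. Furthermore:*

1. *If $(2j-1)\gamma>1$, then $d^{f(\gamma)}\hat\varepsilon\to1/W$ in distribution, and $T_\xi\asymp_P d^{f(\gamma)}$.*
2. *If $(2j-1)\gamma<1$, then $d^{f(\gamma)}\hat\varepsilon\to W/\chi$ in distribution, and $T_\xi\asymp_P d^{f(\gamma)}\ln d$.*

In the second case, the weights first align with $g$ while the effective step is still very large. A later update, nearly orthogonal to $g$, throws them back near a saddle. The second escape takes place with a small step and costs the factor $\ln d$.

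## 4 Comparison with the Predicted Interval

The following learning rates all lie inside $[1,d]$. The orders come from Theorem 3.4.

| $\varepsilon$ | $d^{0.34}$ | $d^{0.51}$ | $d^{0.99}$ |
|---|---|---|---|
| $\hat\varepsilon$ | $d^{-0.02}$ | $d^{-0.49}$ | $d^{-0.01}$ |
| $T_\xi$ | $d^{0.02}$ | $d^{0.49}\ln d$ | $d^{0.01}\ln d$ |

The approximation in CLS assumes that $\beta_k=a_k^2\|G_k\|^2$ decays geometrically from its initial value, which has order $1/d$ when $a_0=\theta$. In fact $\beta_k$ first rises to order one (see the proof of Lemma A.3). Their Proposition 3.7 bounds a quantity defined through $\beta_0$, so it does not conflict with our results. That quantity locates the last window, $\varepsilon\approx d$.

The constants suggest why the valleys could be missed numerically. For equally spaced eigenvalues and large $\kappa$, we have $1/\chi\approx76$. The rising sides of the sawtooth are lifted by this factor, which may hide them at moderate $d$. We have not run experiments to test this explanation.

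## 5 Conclusion

We determined the step size that BNGD selects on OLS. In high dimension it has order one on a polylogarithmic plateau and near the learning rates $d^{1/(2j-1)}$, and is polynomially small between these windows.

Our constants depend on the condition number, and whitened data are excluded. On the plateau and at the exceptional exponents of Theorem 3.4, we determine the order of $\hat\varepsilon$ but prove no upper bound on $T_\xi$. Whether the oscillation survives minibatch noise or depth remains open.

## Appendix A: Proofs of the Theorems

### A.1 Gradients and stabilization of the norm

Let $A=\|u\|_H\in[\kappa^{-1/2},1]$. Since $|\alpha|\le A$, we have $|a_k|\le1$ for all $k$. For a unit vector $v$, put

$$
e=u-\frac{\alpha(v)}{\sigma(v)}v,\qquad q=\|e\|_H^2=A^2-\alpha(v)^2,\qquad D=\operatorname{dist}(u,\mathbb Rv).
$$

Then $q=\min_t\|u-tv\|_H^2$ and $G(v):=\nabla\alpha(v)=He/\sigma(v)$. Hence

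$$
D^2/\kappa\le q\le1,\qquad q/\kappa\le\|G\|^2\le\kappa q,\qquad
J-\min J=\tfrac12\big(q+(a-\alpha)^2\big).\tag{4}
$$

The directions $v_k=w_k/\|w_k\|$ satisfy

$$
v_{k+1}=\frac{v_k+\zeta_kG_k}{\sqrt{1+\zeta_k^2\|G_k\|^2}},\qquad \zeta_k=\frac{a_k}{n_k}.\tag{5}
$$

**Lemma A.1 (Stabilization).** *If $n_k\ge6\kappa$, then $n_\infty\le n_k+5$, and for all $l\ge k$,*

$$
\alpha_{l+1}-\alpha_l=c_l\,a_l\|G_l\|^2/n_l\quad\text{with }c_l\in[\tfrac12,\tfrac32].\tag{6}
$$

*For every $k$, we have $n_\infty\le\max\{n_k,\ 6\kappa+\kappa/n_k\}+5$.*

*Proof.* Differentiation gives

$$
\nabla^2\alpha=-\frac{g(Hw)^T+(Hw)g^T}{\sigma^3}-\frac{\alpha H}{\sigma^2}+\frac{3\alpha(Hw)(Hw)^T}{\sigma^4}.
$$

Since $\|Hw\|\le\sigma$, its norm is at most $6\kappa/\|w\|^2$. By orthogonality, $\|w\|\ge\|w_l\|$ on the segment from $w_l$ to $w_{l+1}$. Taylor's theorem shows that $\Delta\alpha=\alpha_{l+1}-\alpha_l$ differs from $a_l\|G_l\|^2/n_l$ by at most $3\kappa a_l^2\|G_l\|^2/n_l^2$. This proves (6), which also gives $|\Delta\alpha|\le|a_l|/4$.

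With $\Delta a=a_{l+1}-a_l$, we obtain

$$
\begin{aligned}
J_{l+1}-J_l&=-(\varepsilon_a^{-1}-\tfrac12)(\Delta a)^2-\Delta a\,\Delta\alpha-a_l\Delta\alpha\\
&\le\tfrac12(\Delta\alpha)^2-a_l\Delta\alpha\le-\tfrac7{16}(n_{l+1}-n_l).
\end{aligned}
$$

Summing and using $J_k-\min J\le2$ gives $n_\infty\le n_k+5$.

Finally suppose $n_k<6\kappa$. If a later $n_l$ reaches $6\kappa$, the first one is at most $6\kappa+\kappa/n_k$ by (2), and the first assertion applies to it. ∎

### A.2 Leaving the saddle

In this subsection assume $r:=\sqrt s\ge4$. Define

$$
x_k=\frac{w_k^Tg}{\sigma_0},\qquad p_k=\frac{ra_k}{\varepsilon_a},\qquad
\Gamma=\begin{pmatrix}1&r\\ r&1-\varepsilon_a\end{pmatrix},\qquad
\binom{X_k}{P_k}=\Gamma^k\binom{x_0}{p_0}.
$$

Thus $x_0=\theta$ and $|p_k|\lesssim r$. Let $K$ be the first index with $x_K>\tau$, where $\tau=\tau(\kappa,\nu)$ is a small constant. In the next lemma, constants in $O(\cdot)$ depend only on $\kappa$.

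**Lemma A.2 (Linear phase).** *If $\tau$ is small enough, then $K<\infty$, and $x_k>0$, $a_k\ge0$ for $k\le K$. Moreover:*

1. *For $1\le k\le K$, we have $w_k=w_0+t_kg+z_k$ with $0\le t_k=O(x_k)$ and $\|z_k\|=O(t_kx_{K-1})$.*
2. *For $1\le k\le K$, we have $x_k=X_k(1+O(x_{K-1}))$ and $p_k=P_k(1+O(x_{K-1}))$. Both factors lie in $[\frac12,2]$.*
3. *$D_k\ge\nu/2$ for $k\le K+2$.*

*Proof.* (1) Let $i<K$, and suppose $x_i>0$ and $a_i\ge0$. Since $\|w_i\|\ge1$, we have $0<\alpha_i=x_i\sigma_0/\sigma_i\le\sqrt\kappa\,x_i$. Put $\Delta_i=\varepsilon a_i/\sigma_i\ge0$. Using $\|g\|\ge1/\kappa$, the iteration gives

$$
w_{i+1}-w_i=\Delta_i(g+O(x_i)),\qquad
x_{i+1}-x_i=\Delta_i\frac{\|g\|^2}{\sigma_0}(1+O(x_i)).
$$

For small $\tau$, induction shows that $x_k$ is nondecreasing and $a_k\ge0$ up to time $K$. It also shows that $t_k=\sum_{i<k}\Delta_i=O(x_k)$ and $\|z_k\|=O(t_kx_{k-1})$.

(2) It follows that $\sigma_i=\sigma_0(1+O(x_i))$ for $i<K$. Therefore

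$$
x_{i+1}=x_i+rp_i(1+O(x_i)),\qquad p_{i+1}=(1-\varepsilon_a)p_i+rx_i(1+O(x_i)).
$$

In particular, $x_{i+2}\ge r^2x_i/4\ge4x_i$ whenever $i+2\le K$. Hence $K$ is finite and $\sum_{i<K}x_i\le3x_{K-1}$.

Step $i$ multiplies a nonnegative vector by a matrix whose entries are those of $\Gamma$ times factors $e^{O(x_i)}$. All entries are nonnegative, so these factors multiply to $e^{O(x_{K-1})}$ in each coordinate.

(3) Suppose $\operatorname{dist}(v_k,E_m)\le\delta\le\nu/2$ with $m\le2$. Then

$$
D_k=\|u-(u^Tv_k)v_k\|\ge\nu/2,
$$

so $\|G_k\|\ge\nu/(2\kappa)$ by (4). The formula for $G$ gives $\operatorname{dist}(G_k,E_{m+1})\le\kappa\delta$. By (5),

$$
\operatorname{dist}(v_{k+1},E_{m+1})\le(1+2\kappa^2/\nu)\delta.
$$

Since $x_k\le\sqrt\kappa\|w_k\|$, part 1 gives $\operatorname{dist}(v_k,E_0)=O(\tau)$ for $k\le K$. Apply the last inequality twice, starting at $K$, and take $\tau$ small. ∎

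From now on $\tau$ is fixed.

**Lemma A.3 (Two steps determine the limit).** *With $N=x_K^2/s+p_K^2/x_K^2$, we have $\hat\varepsilon\asymp1/n_{K+2}\asymp\psi(N)$.*

*Proof.* Lemma A.2 and $x_K>\tau$ give $\|w_K\|\asymp x_K$. Thus $n_K\asymp x_K^2/s$ and $\alpha_K\asymp1$. Since $a_K\ge0$, also $a_{K+1}\asymp1$.

By Lemma A.2(3) and (4), $\|G_K\|\asymp\|G_{K+1}\|\asymp1$. As $a_K^2\asymp p_K^2/s$, equation (2) gives $n_{K+1}\asymp N$, and then $n_{K+2}\asymp N+1/N\ge2$. Lemma A.1 yields $n_\infty\asymp n_{K+2}$. ∎

Call the larger of $x_0,p_0$ the *leading* coordinate at time $0$, choosing $x$ in a tie. Call the other one *trailing*, and exchange the two names at each step. Put

$$
\varphi=\frac{\min\{x_0,p_0\}}{\max\{x_0,p_0\}},\qquad
\phi_k=\varphi+\min\Big\{1,\frac{k+1}r\Big\},\qquad R_k=\mu^k\max\{x_0,p_0\},
$$

where $\mu$ is the larger eigenvalue of $\Gamma$.

**Lemma A.4 (Alternation).** *We have $r\le\mu\le r+1$. At each time $k\le K$,*

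$$
\text{leading}\asymp R_k,\qquad \text{trailing}+R_k/r\asymp\phi_kR_k.
$$

*Proof.* By Lemma A.2(2), it suffices to treat $(X_k,P_k)$. Write $\Gamma=\lambda_0I+\lambda_1Q$, with $\lambda_0=1-\varepsilon_a/2$ and $\lambda_1=(r^2+\varepsilon_a^2/4)^{1/2}$. Then $Q^2=I$ and $\mu=\lambda_0+\lambda_1\in[r,r+1]$. If $S$ exchanges the two coordinates, then $\|Q-S\|\le1/(2r)$.

With $\rho=(\lambda_1-\lambda_0)/\mu\in(0,1)$,

$$
\Gamma^k=\tfrac12\mu^k\big[(1+\rho^k)Q^k+(1-\rho^k)Q^{k+1}\big].
$$

Replacing $Q$ by $S$ changes each of $X_k,P_k$ by at most $R_k/r\le R_k/4$. After this replacement, the leading coordinate lies in $[R_k/2,R_k]$, and the trailing one equals

$$
\tfrac12R_k\big[(1+\rho^k)\varphi+1-\rho^k\big].
$$

Since $1-\rho\asymp1/r$, we have $1-\rho^k\asymp\min\{1,k/r\}$. Hence $\text{trailing}+2R_k/r\asymp\phi_kR_k$. The trailing coordinate is nonnegative, so the factor $2$ may be dropped. ∎

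### A.3 Proof of Theorem 3.1

If $r<4$, then $n_0=1/\varepsilon\asymp1$. By Lemma A.1, both sides of (3) have order one, and $T_\xi\ge1$ by (4). Assume henceforth that $r\ge4$.

We have $\varphi^2\asymp\psi(\varepsilon a_0^2/\theta^2)$. If the tests $\varepsilon a_0^2\le\theta^2$ and $p_0\le x_0$ disagree, then $\varphi\asymp1$, and the right side of (3) has order one for either value of $\omega$. We may therefore take $\omega=\theta$ when $p_0\le x_0$, and $\omega=a_0$ otherwise.

**(1) Immediate exit.** If $K=0$, then $\theta\asymp1$ and $N\asymp1/\varepsilon+\varepsilon a_0^2$. Thus $\hat\varepsilon\asymp1/\varepsilon+\psi(\varepsilon a_0^2)$. Here $\omega^2s\gtrsim1$, so $L\asymp1$, and the third term of (3) has order $1/(\omega^2s)$. This is at most a constant times the sum of the first two terms, which proves (3).

**(2) The state at exit.** Let $K\ge1$ and $\phi=\phi_K$. Then $\phi\asymp\phi_{K-1}$ and $1/r\le\phi\le2$. Let $l\in\{K,K+1\}$ be the time at which $x$ leads, and put $Y=R_l/r$. We claim that

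$$
1/r\lesssim Y\lesssim r,\qquad \hat\varepsilon\asymp\phi^2+\psi(Y^2).\tag{7}
$$

Suppose $l=K$. Then $rY\asymp x_K>\tau$, so $Y\gtrsim1/r$. Lemma A.4 gives

$$
N\asymp Y^2+(p_K/R_K+1/r)^2\asymp Y^2+\phi^2.
$$

At time $K-1$, the same lemma gives $Y\asymp p_{K-1}\lesssim r$ and $\phi Y\asymp x_{K-1}+Y/r\lesssim1$. If $Y\le1$, then $\psi(N)\asymp Y^2+\phi^2$. If $Y>1$, then $\psi(N)\asymp Y^{-2}\gtrsim\phi^2$. Both agree with (7).

Suppose $l=K+1$. Then $Y\asymp R_K\asymp p_K\lesssim r$. Since $x_K>\tau\gtrsim R_K/r$, Lemma A.4 gives $x_K\asymp\phi Y$. Thus $Y\gtrsim1/\phi\gtrsim1$ and

$$
N\asymp\phi^2Y^2/r^2+\phi^{-2}\asymp\phi^{-2}.
$$

Hence $\psi(N)\asymp\phi^2\gtrsim\psi(Y^2)$, which proves (7).

**(3) Returning to the initial values.** If $p_0\le x_0$, write $l=2j$. Otherwise write $l=2j-1$. In both cases $j\ge1$, $K+1\asymp j$, and $Y\asymp\omega\mu^{2j-1}$. The bounds on $Y$ give

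$$
(2j-1)\ln\mu=\ln(1/\omega)+O(\ln r),
$$

so $j\asymp L$. Therefore $\phi^2$ has the order of the sum of the first two terms of (3).

If $j\ge r$, then $\phi\asymp1$ and both sides of (3) have order one. If $j<r$, then $1\le(\mu/r)^{2j-1}\le e^2$, so

$$
1/s\lesssim Y^2\asymp\omega^2s^{2j-1}\lesssim s.
$$

The numbers $\omega^2s^{2i-1}$ form a geometric sequence of ratio $s^2$. Every $i\ne j$ therefore has $\psi(\omega^2s^{2i-1})\lesssim1/s\le\phi^2$. Now (3) follows from (7).

**(4) The number of iterations.** By (4), excess loss at most $\xi$ requires $D_k\le\nu/4$. We have $D_k\ge\nu/2$ up to time $K+2$. Afterwards, since $D=\operatorname{dist}(v,\mathbb Ru)$ is 1-Lipschitz in $v$, equation (5) gives

$$
|D_{k+1}-D_k|\le|\zeta_k|\|G_k\|\le\sqrt\kappa/n_{K+2}\lesssim\hat\varepsilon.
$$

Hence $T_\xi\gtrsim1/\hat\varepsilon$. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

**Lemma A.5 (Random initial values).** *In the random model, for each fixed $i$,*

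$$
u^TH^iu\to m_i,\qquad w_0^TH^iw_0\to m_i,\qquad w_0^TH^iu\to0
$$

*in probability. Also $d\theta^2\to(m_2/m_1)Z^2$ in distribution. For some fixed $\nu>0$, we have $\operatorname{dist}(u,E_2)\ge\nu$ with probability tending to one.*

*Proof.* None of the claims depends on the sign of $w_0$, so take it uniform. The three forms have means $\operatorname{Tr}H^i/d$, $\operatorname{Tr}H^i/d$ and $0$, and variances $O(1/d)$. The variable $\sqrt d\,w_0^Tg/\|g\|$ is a rescaled coordinate of a uniform unit vector, so it tends to $Z$. This gives the law of $\theta$.

The Gram matrix of $u,Hu,H^2u,H^3u,w_0,Hw_0,H^2w_0$ converges to a block diagonal matrix with blocks $(m_{i+j})_{0\le i,j\le3}$ and $(m_{i+j})_{0\le i,j\le2}$. This matrix is positive definite, because a nonzero polynomial of degree at most three cannot vanish at four points. Take $\nu^2$ to be half its least eigenvalue. ∎

**Proof of Theorem 3.2.** With probability tending to one, Assumption 2.1 holds and $\ell:=\ln(1/\theta)\asymp\ln d$. Since $\hat\varepsilon\le\varepsilon$, learning rates below one contribute at most the interval $[b,1]$. For $\varepsilon\ge1$ in $\mathcal E_b$, one of the three terms of (3) is at least $e^{-B}$, where $B\ge1$ is a constant depending on $b$. We locate each possibility.

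- *First term.* Since $\omega\ge\theta/\sqrt\varepsilon$, we have $L\le\frac32+\ell/\ln(1+\varepsilon)$. Either $\varepsilon\le\ell$, or $L\le\frac32+\ell/\ln\ell$. In both cases $\varepsilon\le\varepsilon_*:=C(\ell/\ln\ell)^2$.
- *Second term.* The variable $y=\ln s$ is confined to one interval of length $2B$.
- *Third term.* For some $\omega\in\{\theta,a_0\}$ and some odd $n$, the variable $y$ lies in $I_{\omega,n}=\{y:|ny-2\ln(1/\omega)|\le B\}$, which has length $2B/n$.

For large $d$, the condition $\varepsilon>\varepsilon_*$ implies $y\ge13B$. In the third case, $ny\le2\ell+\ln\varepsilon+B$ then forces $n\lesssim\ell$. The logarithmic measure of $\mathcal E_b$ is thus at most a constant times $\ln\varepsilon_*+\sum_{n\lesssim\ell}1/n\lesssim\ln\ell$. This proves part 3.

For part 1, consider a window $[y_0,y_0+11B]$ corresponding to learning rates above $\varepsilon_*$. Fix $\omega$, and let $n_1\le n_2$ be the extreme indices for which $I_{\omega,n}$ meets the window. Then

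$$
n_2y_0\le n_1(y_0+11B)+2B,
$$

so $n_2\le2n_1$. These intervals therefore have total length at most $4B$. The two values of $\omega$ and the second term together cover length at most $10B$, so the window is not contained in the good set. Every interval $[\varepsilon_1,\varepsilon_2]\subset\mathcal E_b$ thus satisfies $\varepsilon_2\le e^{11B}\max\{\varepsilon_1,\varepsilon_*\}$ and $\varepsilon_1\ge b$. This proves part 1.

If $a_0\le\theta$, then $\omega\le\theta$. For $1\le\varepsilon\le(\ell/\ln\ell)^2$ we get $L\ge\ell/(2\ln\ell)$, so the first term of (3) is at least $1/4$. This proves part 2. ∎

**Proof of Theorem 3.3.** Here $\omega=\theta\asymp_Pd^{-1/2}$ and $L\asymp_P1$. The first two terms of (3) sum to order $d^{-\gamma}$, and the third has order $d^{-f(\gamma)}$. Since $f(\gamma)\le\gamma$, the result follows. ∎

### A.5 Proof of Theorem 3.4

**Lemma A.6 (Slow phase).** *Let $\varepsilon_a=1$, $n_k\ge6\kappa$, $a_k\ge0$ and $\alpha_k>0$. Then BNGD converges to a global minimizer, and*

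$$
T_\xi-k\lesssim\frac{1+\ln(1/\alpha_k)+\ln(1/\xi)}{\hat\varepsilon}.
$$

*For $l\ge k$, the quantity $\max\{a_l,\alpha_l\}$ grows by a factor of at most $1+C\hat\varepsilon$ per step.*

*Proof.* By Lemma A.1 and (4), $\alpha_{l+1}=\alpha_l+h_la_lq_l$ with $h_l\asymp\hat\varepsilon$. Also $a_{l+1}=\alpha_l$. Hence $\alpha_l$ is nondecreasing, and the last assertion holds.

Until $\alpha_l$ exceeds $A/2$, we have $q_l\gtrsim1$, so $\alpha_l$ gains a factor of at least $1+c\hat\varepsilon$ every two steps. One step after it exceeds $A/2$, so does $a_l$. From then on, $q_l\ge A(A-\alpha_l)$ shows that $A-\alpha_l$ contracts by a factor $1-c\hat\varepsilon$ per step.

By (4), the excess loss is at most a constant times $A-\alpha_{l-1}$, which gives the bound on $T_\xi$. The geometric decay of $q_l$ also makes the increments of $w_l$ summable. ∎

**Proof of Theorem 3.4.** Restrict to the event that $\sqrt d\,\theta\in[1/\Lambda,\Lambda]$ and that the forms in Lemma A.5 with $i\le6$ are within $d^{-1/4}$ of the means given there. For large $\Lambda$ and $d$, its probability is arbitrarily close to one. All estimates below are uniform on this event, with constants that may also depend on $\Lambda,\gamma,\xi$.

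**(1) The first escape.** Put $M=\theta s^j$ and $Y^2=M^2/s$. Since $2j-2<1/\gamma<2j$, we have $M\to\infty$ and $M/s\to0$. The linear system reads $X_0=X_1=\theta$ and $X_{k+1}=X_k+sX_{k-1}$. By induction, for fixed $i$,

$$
X_{2i}\sim\theta s^i,\qquad X_{2i+1}\sim(i+1)\theta s^i.
$$

Lemma A.2 now gives $K=2j$, $x_K\sim M$ and $a_K\asymp x_{K-1}\asymp M/s$. It also gives

$$
w_K=w_0+tg+O(Y^2),\qquad t\sim M\sigma_0/\|g\|^2.\tag{8}
$$

As $Y^2=o(M)$, we obtain $v_K=\hat g+o(1)$, where $\hat g=g/\|g\|$, and $n_K\sim Y^2$.

**(2) The case $(2j-1)\gamma>1$.** Here $Y\to\infty$, so Lemma A.1 gives $\hat\varepsilon\sim Y^{-2}$. Lemma A.6 applies at time $K$, with $\alpha_K\asymp1$. Together with Theorem 3.1, it gives convergence to a minimizer and $T_\xi\asymp1/\hat\varepsilon$.

**(3) The case $(2j-1)\gamma<1$.** Here $Y\to0$. We have $w_{K+1}=w_K+hG_K$ with $h=\varepsilon a_K/\|w_K\|\asymp1$. Consequently,

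$$
v_{K+1}=\hat g+o(1),\qquad n_{K+1}\sim Y^2,\qquad a_{K+1}=\alpha(g)+o(1),\qquad a_{K+2}=\alpha(g)+o(1).
$$

Direct computation gives

$$
\alpha(g)^2\to\frac{m_2^2}{m_3},\qquad \|G(\hat g)\|^2\to\frac{m_2^2(m_2m_4-m_3^2)}{m_3^3}>0.
$$

By (2), $n_{K+2}\sim\chi/Y^2$. Lemma A.1 then gives $\hat\varepsilon\sim Y^2/\chi$.

To bound $T_\xi$, we find how close the iterates return to a saddle. Both $G_K$ and $G_{K+1}$ equal $G(\hat g)+o(1)$. The vector $G(\hat g)$ is a bounded combination of $g$ and $Hg$, so $w_0^TG_{K+1}=o(1)$. Orthogonality and (8) yield

$$
0=w_{K+1}^TG_{K+1}=t\,g^TG_{K+1}+h\|G(\hat g)\|^2+o(1).
$$

Thus $-g^TG_{K+1}\asymp1/M$. Applying (5) with $\zeta_{K+1}\asymp Y^{-2}$, and then (6), we get

$$
\alpha_{K+2}=C_1Y^2-C_2/M,\qquad \alpha_{K+3}=C_3Y^2-C_2/M,
$$

with positive $C_1,C_2,C_3\asymp1$.

Now $MY^2\asymp d^{(3j-1)\gamma-3/2}$, and this exponent is nonzero because $3/\gamma$ is not an integer. The two terms therefore cannot cancel. So $a_{K+3}=\alpha_{K+2}$ and $\alpha_{K+3}$ have the same sign. Both have magnitude of order $\max\{Y^2,1/M\}$, a negative power of $d$.

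By the symmetry $(a,w)\mapsto(-a,-w)$, take them positive. Lemma A.6 gives convergence to a minimizer and $T_\xi\lesssim\ln d/\hat\varepsilon$. Conversely, $T_\xi>K+2$, and excess loss at most $\xi$ requires $\alpha_l\ge A/2$ by (4). The growth bound in Lemma A.6 gives $T_\xi\gtrsim\ln d/\hat\varepsilon$.

**(4) The limit law.** Since $\Lambda$ is arbitrary, the asymptotic relations for $\hat\varepsilon$ hold in probability. By Lemma A.5, $s/\varepsilon\to m_2/m_1$ and

$$
d^{\,1-(2j-1)\gamma}\,Y^2=d\theta^2(s/\varepsilon)^{2j-1}\to W
$$

in distribution. As $f(\gamma)=|(2j-1)\gamma-1|$, both parts of the theorem follow. ∎
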